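# Optimal Transport with Approximate Cyclic Symmetry: Tight Bounds for the Two-Stage Sinkhorn Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the Sinkhorn algorithm gains from a symmetric warm start. For optimal transport with approximate cyclic symmetry, Takeda, Akagi, Marumo, and Niwa (2024) proposed solving the symmetrized problem first and then running the Sinkhorn algorithm from its solution. They left the complexity of this two-stage algorithm open. We prove that reaching marginal error $\varepsilon$ takes $\Theta(\min\{R/\varepsilon,\ \rho\delta/\varepsilon^2\})$ full-size iterations in the worst case. Here $\delta$ is the asymmetry of the marginals, and $R$ and $\rho$ are the ranges of the normalized cost overall and within a pair of orbits. The lower bound holds on inputs that the ordinary Sinkhorn algorithm solves **exactly in one iteration**. The same reversal occurs for almost mirror-symmetric images with Euclidean cost, where pixelwise relative noise $\sigma$ leads to the tight order $\sigma^4/\varepsilon^2$. Repeating the symmetric solve removes the obstruction: $O(\rho/\varepsilon)$ rounds suffice, which is optimal for large $\rho$, and $O(\log(1/\varepsilon))$ rounds suffice for bounded $\rho$.

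## 1 Introduction

Entropy-regularized optimal transport (EROT) compares two $d$-dimensional probability vectors by finding a cheap, smoothed plan that moves one onto the other. It is usually solved by the Sinkhorn algorithm (Cuturi 2013), whose iterations cost $O(d^2)$ operations each.

Takeda et al. (2024) showed that cyclic symmetry of order $n$ lowers this cost to $O(m^2)$, where $m=d/n$. Real marginals are rarely exactly symmetric, so they also gave a two-stage algorithm. Stage 1 solves the small problem for the symmetrized marginals. Stage 2 starts from that solution and runs full-size iterations on the true marginals. They measured speed-ups of 1.2 to 1.3 on images and left the analysis to future work.

This paper supplies that analysis. One might expect Stage 1 to be harmless at worst. On symmetric dual variables, the true and symmetrized dual objectives coincide, so every step of Stage 1 improves the true dual objective. We show that Stage 1 can nevertheless turn an input solved in one iteration into a worst-case input.

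First, we treat marginals within $\ell_1$ distance $\delta$ of symmetric ones. We prove upper and lower bounds that match up to an absolute constant for every order $n\ge2$ (Theorems 1 and 2). No rule that stops Stage 1 early on the basis of the symmetrized data improves the worst case.

Next, we treat relative noise of size $\sigma$ in every entry. For bounded $\rho$, Stage 2 reaches error $\sigma^2$ in logarithmically many iterations and needs $\Theta(\sigma^4/\varepsilon^2)$ iterations below that level (Theorems 3 and 4). The hard inputs use the symmetry, cost, and regularization parameter of the image experiments of Takeda et al. On $h\times2$ images, the ordinary algorithm finishes in $O(d^2)$ operations, whereas the two-stage algorithm spends $\Omega(d^4)$.

Finally, we allow the small problem to be solved repeatedly. The number of full-size iterations then drops to $O(\rho/\varepsilon)$, and to $O(\log(1/\varepsilon))$ for bounded $\rho$ (Theorem 5). For large $\rho$, no combination of Sinkhorn iterations and symmetric updates does better (Theorem 6).

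In summary, we find the worst-case value of using approximate symmetry once, and show that using it repeatedly can require exponentially fewer full-size iterations.

## 2 Related Work

The exact reduction of Takeda et al. (2024) has been extended to the Gromov–Wasserstein problem (Takeda and Akagi 2025) and to general finite groups (*Optimal Transport with Symmetry Groups* 2026). To our knowledge, no earlier work bounds the complexity of Stage 2 in terms of the asymmetry.

For the ordinary Sinkhorn algorithm, Franklin and Lorenz (1989) proved linear convergence with constants exponential in $R$. Bounds of order $1/\varepsilon^2$ follow from the decrease of the Kullback–Leibler divergence (Altschuler, Weed, and Rigollet 2017; Léger 2021). Dvurechensky, Gasnikov, and Kroshnin (2018) obtained the order $R/\varepsilon$. Theorem 1 combines these arguments with a new estimate of the initial gap. Slow instances are also known: He (2026) gives instances requiring $\Omega(d/\varepsilon)$ iterations, and Wang (2026) shows that the dependence on the regularization parameter is sharp. In our examples the ordinary algorithm is exact at once, and the warm start causes the entire delay.

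Initializations are studied by Thornton and Cuturi (2023), and coarse-to-fine solvers by Schmitzer (2019) and Ye et al. (2026). The latter bound the residual immediately after a coarse solution is lifted. Repeated coarse correction is the classical aggregation–disaggregation idea for Markov chains (Koury, McAllister, and Stewart 1984), and Chhaibi, Gratton, and Vaiter (2025) alternate Sinkhorn steps with low-dimensional Newton steps. What Section 6 adds is a global bound independent of $R$ and $d$, with a matching lower bound.

## 3 Preliminary

### 3.1 Notations

Let $d=mn$. An *orbit* is a set $I=\{i,i+m,\dots,i+(n-1)m\}$ with $0\le i<m$. A vector is *symmetric* if it is constant on each orbit. We write $\bar x$ for the orbitwise average of $x$, and $x(I)=\sum_{i\in I}x_i$. A matrix $X$ is block-circulant exactly when its submatrix on every pair of orbits $I\times J$ is circulant. The $m\times m$ matrix of sums over these submatrices is $[X]$.

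The row and column sums of $X$ are $r(X)$ and $c(X)$. The matrix $Xe^{w\oplus z}$ has entries $X_{ij}e^{w_i+z_j}$. Entrywise division is $\oslash$, and $\operatorname{osc}(x)=\max x-\min x$. We put
$$\mathrm{KL}(X\|Y)=\sum\Big(X\log\frac XY-X+Y\Big),\qquad \psi(x)=e^x-1-x,$$
so that $\mathrm{KL}(X\|Y)=\sum X\,\psi(\log(Y/X))$ when the supports agree. Indices of zero mass are omitted from logarithms and oscillations.

### 3.2 EROT and the Sinkhorn Algorithm

Fix probability vectors $a,b$, a cost matrix $C\ge0$, and $\lambda>0$, and let $K_{ij}=e^{-C_{ij}/\lambda}$. A *plan* is a nonnegative matrix with marginals $a,b$. A *scaling* is a matrix $\operatorname{diag}(p)K\operatorname{diag}(q)$. The EROT solution $T^*$ is the unique plan that is a scaling. Its factors are $p^*,q^*$.

From an initial vector $q^0$, the Sinkhorn algorithm alternates row and column steps:
$$p^t=a\oslash Kq^{t-1},\qquad q^t=b\oslash K^\top p^t,\qquad T^t=\operatorname{diag}(p^t)K\operatorname{diag}(q^t).$$
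The *ordinary* algorithm uses $q^0=\mathbf 1$. Define
$$e_t=\|r(T^t)-a\|_1,\qquad D_t=\mathrm{KL}(T^*\|T^t),\qquad w^t=\log(p^t\oslash p^*).$$
The dual suboptimality is $\lambda D_t$. Let $N(\varepsilon)$ be the first $t\ge1$ with $e_t\le\varepsilon$.

We use three standard facts (Csiszár 1975; Peyré and Cuturi 2019). The first two follow by expanding the definition of KL.

- **(F1)** Let $X$ be a plan and $T$ a scaling. Then $\mathrm{KL}(X\|T)=\mathrm{KL}(X\|T^*)+\mathrm{KL}(T^*\|T)$. A row step lowers $\mathrm{KL}(X\|T)$ by $\mathrm{KL}(a\|r(T))$, and likewise for a column step. By Pinsker's inequality, $D_t-D_{t+1}\ge e_t^2/2$.
- **(F2)** If $T'=Te^{w\oplus z}$, then
$$\mathrm{KL}(T\|T')+\mathrm{KL}(T'\|T)=\langle r(T')-r(T),w\rangle+\langle c(T')-c(T),z\rangle.$$
- **(F3)** From one step to the next, neither the $\ell_1$ error nor the largest absolute log-ratio of the unmatched marginal increases. Also, $\operatorname{osc}(w^t)$ is nonincreasing.

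## 4 EROT with Approximate Cyclic Symmetry

We call a row orbit $I$ *occupied* if $a(I)>0$, and a column orbit $J$ occupied if $b(J)>0$.

**Assumption 1.** The matrix $C$ is block-circulant with entries in $[0,\lambda R]$. On each pair of occupied orbits, its entries differ by at most $\lambda\rho$. The marginals satisfy $\|a-\bar a\|_1+\|b-\bar b\|_1\le\delta$.

One may always take $\rho=R$.

**Example 1 (Displacement).** Moving a total mass of at most $\delta/4$ within symmetric marginals gives asymmetry at most $\delta$.

**Example 2 (Noise).** The input is *$\sigma$-noisy* if $|a-\bar a|\le\sigma\bar a$ and $|b-\bar b|\le\sigma\bar b$ entrywise. Then one may take $\delta=2\sigma$.

Assumption 1 has the following immediate consequence, together with its analogue for columns.

- **(F4)** The vector $\log Kq$ has oscillation at most $R$. If $q$ is supported on occupied orbits, its oscillation on each occupied orbit is at most $\rho$. In particular, $\operatorname{osc}(w^t)\le2R$.

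Stage 1 of the **two-stage algorithm** is the ordinary algorithm for $(\bar a,\bar b)$. Its iterates are symmetric, so it runs on the small matrix $[K]$. It outputs a vector $\hat q$. Stage 2 is the Sinkhorn algorithm for $(a,b)$ with $q^0=\hat q$. Unless stated otherwise, $e_t,D_t,w^t$, and $N$ refer to Stage 2.

Let $T^{\rm sym}$ solve the symmetrized problem, and put
$$T^\circ=\operatorname{diag}(\bar a\oslash K\mathbf 1)K,\qquad \hat T=\operatorname{diag}(\bar a\oslash K\hat q)K\operatorname{diag}(\hat q),\qquad \Gamma=\mathrm{KL}(T^{\rm sym}\|\hat T).$$
Thus $\hat T=T^\circ e^{f\oplus g}$, where $f=\log(K\mathbf 1\oslash K\hat q)$ and $g=\log\hat q$ are symmetric.

Stage 1 is *exact* if $\hat q$ is its limit, in which case $\Gamma=0$. It is *$\varepsilon$-accurate* if it is exact or stops with marginal error at most $\varepsilon$. In that case (F3) gives $\|c(\hat T)-\bar b\|_1\le\varepsilon$.

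## 5 Tight Bounds for the Two-Stage Algorithm

### 5.1 A Small Gap Forces Slow Motion

Our lower bounds rest on one observation: when the dual gap is small, the dual variables move slowly, however far they are from the optimum.

**Lemma 1.**

(a) If $\gamma>0$ and $\gamma\sum_{k=1}^{\ell}\psi(x_k)\le D$, then $\sum_k|x_k|\le D/\gamma+\sqrt{2\ell D/\gamma}$.

(b) Every Sinkhorn run satisfies $\sum_i a_i|w_i^t-w_i^1|\le D_1+\sqrt{2tD_1}$.

(c) Every Sinkhorn run satisfies $D_t\le e_t\operatorname{osc}(w^1)/2$.

*Proof.* We use a pointwise form of an inequality of Pinsker and Barron (see Barron 1986):
$$|x|\le\psi(x)+\sqrt{2\psi(x)}.\tag{1}$$
For $x\ge0$, it follows from $\psi(x)\ge x^2/2$. For $x=-y<0$, it says $(1-e^{-y})^2\le2\psi(-y)$, which follows by comparing derivatives.

Part (a) is (1) combined with the Cauchy–Schwarz inequality. For (b), let $x^s=w^s-w^{s+1}=\log(r(T^s)\oslash a)$. By (F1), $\sum_{s<t}\sum_i a_i\psi(x_i^s)\le D_1$. Apply (1) and Cauchy–Schwarz with total weight $t-1$. For (c), (F2) gives $D_t\le\langle r(T^t)-a,w^t\rangle\le e_t\operatorname{osc}(w^t)/2$, and (F3) applies. ∎

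Stage 1 always leaves a small gap.

**Lemma 2.** Under Assumption 1, $D_1\le\rho\delta+\Gamma$.

Appendix A contains the proof.

### 5.2 Bounds for Displacement

**Theorem 1.** Under Assumption 1, an exact Stage 1 gives
$$N(\varepsilon)\le1+\min\{8R/\varepsilon,\ 2\rho\delta/\varepsilon^2\}.$$

*Proof.* Each iteration with $e_t>\varepsilon$ lowers $D_t$ by more than $\varepsilon^2/2$, so Lemma 2 gives the second bound. For the first, consider the iterations with $e_t\in(\eta,2\eta]$. They have $D_t\le2\eta R$ by Lemma 1(c) and (F4), so there are at most $4R/\eta$ of them. Sum over $\eta=\varepsilon,2\varepsilon,4\varepsilon,\dots$. ∎

This bound cannot be improved, even on the inputs that are easiest for the ordinary algorithm.

**Theorem 2.** There is an absolute constant $A$ with the following property. Let $n\ge2$, $\rho\ge1$, $0<\delta\le1$, $0<\varepsilon\le\delta/A$, and $R\ge A\log(1/\varepsilon)$. Then some input satisfies Assumption 1 and all of the following.

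(i) The ordinary algorithm returns $T^*$ in its first iteration.

(ii) After any $\varepsilon$-accurate Stage 1,
$$N(\varepsilon)\ge A^{-1}\min\{R/\varepsilon,\ \rho\delta/\varepsilon^2\}.$$

(iii) For every $s\ge0$, if Stage 1 stops after $s$ iterations, the bound in (ii) holds for this input or for its symmetrization $(\bar a,\bar b,C)$.

Appendix B contains the proof. The input is a long path of light orbits joining two heavy ones. Symmetrization changes the apparent cost of each link, and these errors accumulate along the path. The gap stays small because the path is light, so Lemma 1(b) prevents the heavy ends from recovering quickly.

The two inputs in (iii) present identical data to Stage 1. Hence (iii) covers every stopping rule based on those data.

### 5.3 Bounds for Noise

Entrywise noise allows a better upper bound.

**Theorem 3.** Fix $\rho$ and let $0<\sigma\le1/2$. For $\sigma$-noisy inputs under Assumption 1, an exact Stage 1 gives
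$$N(\varepsilon)=O\big(\log(1/\sigma)+\sigma^4/\varepsilon^2\big).$$
The implied constant depends only on $\rho$.

The fourth power is attained by images.

**Theorem 4.** There is an absolute constant $A$ with the following property. Let $0<\sigma\le1/A$, let $h\ge A$ be an integer, and let $W\ge2$ be even. Take the $h\times W$ pixel grid with mirror symmetry, Euclidean cost, and $\lambda=1/2$. There are $\sigma$-noisy images $a,b$, satisfying Assumption 1 with $\rho=2$, such that:

(i) The ordinary algorithm returns $T^*$ in its first iteration.

(ii) If Stage 1 is $\varepsilon$-accurate for some $\varepsilon\le\sigma^2/(Ah)$, then
$$e_t>\frac{\sigma^2}{Ah}\quad\text{and}\quad D_t\ge\frac{\sigma^4}{A}\qquad\text{for all }1\le t\le\frac{h^2}{A}.$$

Appendices C and D contain the proofs. In these images, the asymmetries of $a$ and $b$ combine to carry a small vertical current. Stage 1 cannot see the asymmetries, so it produces the current by tilting the dual variables. Stage 2 must then undo the tilt across the whole height.

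Choosing $h=\lfloor\sigma^2/(A\varepsilon)\rfloor$ gives $N(\varepsilon)=\Omega(\sigma^4/\varepsilon^2)$ whenever $\varepsilon/\sigma^2$ is small enough. In terms of the dimension, Stage 2 needs $\Omega(d)$ iterations on square images and $\Omega(d^2)$ when $W=2$. The bound on $D_t$ shows that this delay also occurs at a dual accuracy independent of the image size.

## 6 Multi-Stage Algorithm

The error left in these examples is almost a symmetric rescaling. A second small problem can remove it, provided that it is built from the current matrix instead of from $K$.

**Algorithm 1: Multi-Stage Sinkhorn Algorithm**

1. Run an exact Stage 1 and one Sinkhorn iteration. Call the result $T$.
2. Scale $[T]$, on the occupied orbits, to row sums $a(I)$ and column sums $b(J)$. Multiply the rows and columns of $T$ by the resulting factors of their orbits.
3. If $\|r(T)-a\|_1+\|c(T)-b\|_1\le\varepsilon$, return $T$.
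4. Apply one Sinkhorn iteration to $T$ and go to line 2.

A round costs $O(d^2)$ operations and one $m\times m$ EROT problem.

**Theorem 5.** Under Assumption 1, Algorithm 1 stops within
$$2+\min\Big\{100\rho/\varepsilon,\ \ 20e^{6\rho}\log\big(1+20\rho\delta/\varepsilon^2\big)\Big\}$$
rounds.

Appendix E contains the proof. The first term is optimal however the symmetric updates are chosen.

**Theorem 6.** Let $n\ge2$, $0<\delta\le1$, $0<\varepsilon\le\delta/20$, and $R\ge\rho\ge2\log(n/\varepsilon)$. Consider algorithms that start from $K$ and interleave Sinkhorn iterations with arbitrary rescalings by positive symmetric vectors. On some input satisfying Assumption 1, all of them need $\Omega(\rho/\varepsilon)$ iterations to pass the test in line 3.

*Proof.* Take $m=1$, with $K_{ii}=1$ and all other entries equal to $e^{-\rho}$. Let $a$ be uniform and $b_j=(1+9\varepsilon s_j)/n$, where $s\in\{0,\pm1\}^n$ sums to zero and has at most one zero entry. Then $6\varepsilon\le\|a-b\|_1\le9\varepsilon$. Symmetric rescalings are scalar multiplications, which the next row step cancels.

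Suppose that $\operatorname{osc}(\log q)\le\rho/2$. After the row step, the diagonal entries lie in $[(1-\varepsilon)/n,1/n]$, and the other entries are at most $\varepsilon/n^2$. The column step therefore multiplies each $q_j$ by a factor $e^{O(\varepsilon)}$ that is at most 2. The resulting $T$ has off-diagonal mass at most $2\varepsilon$, so $\|r(T)-c(T)\|_1\le4\varepsilon$.

If a multiple $\gamma T$ passed the test, then $\gamma\le1+\varepsilon$. Its error would be at least $6\varepsilon-4\gamma\varepsilon>\varepsilon$, a contradiction. Multiples of $K$ also fail, because their two marginals agree. Finally, $\operatorname{osc}(\log q)$ starts at zero and needs $\Omega(\rho/\varepsilon)$ iterations to exceed $\rho/2$. ∎

## 7 Discussions and Limitations

(I) We count full-size iterations and treat small problems as solved exactly in the upper bounds. This accounting is most informative when $n$ is large. It only strengthens the lower bounds.

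(II) The lower bounds concern Sinkhorn-type algorithms. They do not restrict other methods, such as the almost-linear-time algorithm of Chen et al. (2022).

(III) Our results are worst-case statements with unoptimized constants, and we report no experiments. They are compatible with the speed-ups measured by Takeda et al.

(IV) Apart from its initial gap estimate, the proof of Theorem 5 uses only a partition into cells on whose products the cost varies by at most $\lambda\rho$. It therefore also applies to coarse-to-fine solvers without symmetry, with $4\rho$ in place of $\rho\delta$.

## 8 Conclusion

We gave matching bounds for the two-stage Sinkhorn algorithm under displacement and under noise. In both models, the worst case includes inputs that need only one iteration without the warm start. Rebuilding the small problem after each iteration avoids this behavior and, for large $\rho$, attains the best order possible with symmetric updates.

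# Appendices

## A Proof of Lemma 2

Let $E(a,b)$ be the minimum of $\sum X_{ij}\log\frac{X_{ij}}{a_ib_jK_{ij}}$ over plans $X$. For a row vector $u$ and a column vector $v$, define
$$u^{[a]}_j=-\log\sum_i a_iK_{ij}e^{u_i},\qquad v^{[b]}_i=-\log\sum_j b_jK_{ij}e^{v_j}.$$
EROT duality states that
$$E(a,b)=\max_v\{\langle b,v\rangle+\langle a,v^{[b]}\rangle\}=\max_u\{\langle a,u\rangle+\langle b,u^{[a]}\rangle\}.$$
The vector $a-\bar a$ sums to zero on each orbit, so (F4) gives $|\langle a-\bar a,v^{[b]}\rangle|\le\rho\|a-\bar a\|_1/2$. Replacing first $a$ and then $b$ by its average yields
$$E(a,b)\le E(\bar a,\bar b)+\rho\delta/2.$$

Now take the symmetric vector $u=-\log K\hat q$. The definition of $T^1$, and (F1) applied to a column step from $\hat T$, give
$$D_1=E(a,b)-\langle a,u\rangle-\langle b,u^{[a]}\rangle,\qquad E(\bar a,\bar b)-\langle\bar a,u\rangle-\langle\bar b,u^{[\bar a]}\rangle\le\Gamma.$$
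Since $\langle a,u\rangle=\langle\bar a,u\rangle$, we obtain
$$D_1\le\Gamma+\rho\delta/2+\langle\bar b-b,u^{[a]}\rangle+\langle\bar b,u^{[\bar a]}-u^{[a]}\rangle.$$
The third term is at most $\rho\delta/2$ by (F4). By Jensen's inequality, the last term is at most $\log\langle a,y\rangle$, where $y_i=\sum_j\bar b_jK_{ij}\exp(u_i+u_j^{[\bar a]})$. The vector $y$ is symmetric, so $\langle a,y\rangle=\langle\bar a,y\rangle=1$. ∎

## B Proof of Theorem 2

We choose a large constant $B$, then a small constant $\gamma$, and then $A$. Constants in $O(\cdot)$ do not depend on these choices.

Replace $\rho$ by $\min\{\rho,\gamma R\}$. For large $A$, this keeps $\rho\ge1$ and leaves the claimed minimum unchanged. Set
$$\mu=B\varepsilon,\qquad L=\big\lfloor\gamma\min\{\delta/\mu,\ R/\rho\}\big\rfloor\ge1,\qquad m=L+3,\qquad\kappa=3e^{-R}.$$
It suffices to prove lower bounds of $\Omega(L\rho/\mu)$. Let $A_1\ge1$ be the absolute constant in (4) below. Since $L\rho\le\gamma R$, $m\le1/\varepsilon$, and $R\ge A\log(1/\varepsilon)$, our choices ensure
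$$\kappa m\,e^{A_1L\rho}\le\varepsilon.\tag{2}$$
The derivation of (4) uses only the weaker bound $\kappa me^\rho\le\varepsilon$.

**Construction.** Use row orbits $I_0,\dots,I_{L+1}$, one further unoccupied row orbit, and column orbits $J_0,\dots,J_{L+2}$. Joining $I_k$ to $J_k$ and $J_{k+1}$ gives a path with $2L+4$ edges. Call $I_0,I_{L+1},J_0,J_{L+2}$ *heavy* and the other orbits on the path *light*.

The vector $a$ puts mass $\mu$ on the first index of each light row orbit. It spreads mass $M=(1-L\mu)/2\ge1/4$ uniformly over each heavy row orbit.

Let $U$ be the $n\times n$ all-ones matrix. Let $V$ have diagonal entries 1 and all other entries $e^\rho$. Put
$$\Lambda=\frac{1+(n-1)e^\rho}{n}\in\Big[\frac{1+e^\rho}2,\ e^\rho\Big],\qquad\omega=\frac{2\mu}{1+\Lambda}.$$
Define $K'$ by the following submatrices, with zeros elsewhere.

| Pair of orbits | Submatrix of $K'$ | Nominal mass |
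|---|---|---|
| $(I_k,J_k)$, $1\le k\le L$ | $V/(1+\Lambda)$ | $\mu/2$ |
| $(I_k,J_{k+1})$, $1\le k\le L$ | $U/(1+\Lambda)$ | $\mu/2$ |
| $(I_0,J_1)$, $(I_{L+1},J_{L+1})$ | $\omega U$ | $M\mu$ |
| $(I_0,J_0)$, $(I_{L+1},J_{L+2})$ | $(1-\omega)U$ | $M(1-\mu)$ |

Let $K_{ij}=(K'_{ij}+\kappa)/3\in[e^{-R},1]$ and $C=-\lambda\log K$. This cost satisfies Assumption 1.

On each light column orbit, let $q^*$ equal $n(1+\Lambda)/2$ at the first index and zero elsewhere. On heavy column orbits, let $q^*=(1-\mu)/(1-\omega)\le1$. Define
$$T^*=\operatorname{diag}(a\oslash Kq^*)K\operatorname{diag}(q^*),\qquad b=c(T^*).$$
On the support of $a$, we have $K'\mathbf 1=K'q^*=n$. Hence $K\mathbf 1$ and $Kq^*$ are both constant there. The ordinary algorithm therefore has $p^1$ proportional to $p^*$, which proves (i). It also follows that $w^1=f+\text{const}$ in Stage 2.

The term $\kappa$ accounts for at most a fraction $\kappa me^\rho\le\varepsilon$ of each row of $T^*$. Thus $S^*=[T^*]$ has mass at most $\varepsilon$ off the path. Its path entries are within $\varepsilon$ of the nominal masses, and so are at least $\mu/5$. The light columns have total mass at most $3L\mu$, and $b$ is constant on each heavy orbit. The asymmetry is therefore at most $8L\mu\le\delta$.

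**The gap is small.** Let $S^\circ=[T^\circ]$ and $\hat S=[\hat T]=S^\circ e^{f\oplus g}$, regarding $f,g$ as functions of orbits. Fix $i\in I$ with $a_i>0$. The ratio $S^*_{IJ}/S^\circ_{IJ}$ is the product of two factors:

- the quotient $(K\mathbf 1)_i/(Kq^*)_i$, which is at most $1+\varepsilon$;
- the average of $q^*$ on $J$ with weights $K_{ij}$, which is at most $e^\rho$ for light $J$ and at most 1 for heavy $J$.

Hence $\mathrm{KL}(S^*\|S^\circ)\le3L\mu\rho+\varepsilon\le4L\mu\rho$. Since $S^*$ is a plan for the small problem, (F1) and Lemma 2 give
$$\Gamma\le\mathrm{KL}(S^*\|\hat S)\le4L\mu\rho,\qquad D_1\le12L\mu\rho.\tag{3}$$

By Lemma 1(a), the sum of $|\log(\hat S/S^*)|$ over the path is $O(L\rho)$. Also, $|\log(S^*/S^\circ)|=O(\rho)$ on each edge. So the sum of $|f_I+g_J|$ over the path is $O(L\rho)$. Alternating sums along the path now yield
$$\operatorname{osc}(f)\le A_1L\rho,\qquad|f_I+g_J|\le A_1L\rho\quad\text{for all occupied }I,J.\tag{4}$$
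Both (3) and (4) hold wherever Stage 1 stops.

**Stage 1 separates the heavy rows.** Assume that Stage 1 is $\varepsilon$-accurate. By (2) and (4), $\hat S$ has mass at most $\varepsilon$ off the path.

Deleting an edge splits the path in two. Up to the off-path mass, the entry on that edge equals the difference between the row and column totals of one part. The matrices $\hat S$ and $S^*$ have equal row sums, and their column sums differ by at most $\varepsilon$ in $\ell_1$. Their path entries therefore differ by at most $3\varepsilon$. So each path entry of $\hat S$ is $1+O(1/B)$ times its nominal mass.

Comparing the two edges at each light row, and then the two edges of nominal mass $M\mu$, gives
$$g_{J_{k+1}}-g_{J_k}=\log\Lambda+O(1/B),\qquad f_{I_0}+g_{J_1}=f_{I_{L+1}}+g_{J_{L+1}}+O(1/B).$$
Since $\log\Lambda\ge\rho/2$, a large $B$ ensures
$$f_{I_0}-f_{I_{L+1}}\ge L\rho/4.\tag{5}$$

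**Stage 2 recovers slowly.** The rows within a heavy row orbit are identical, and so are the columns within a heavy column orbit. Each light orbit has only one index of positive mass. Hence $\log(T^t/T^*)$ takes one value on each pair of occupied orbits. Put $\Delta_t=w^t_{I_0}-w^t_{I_{L+1}}$.

Suppose that $e_t\le\varepsilon$. Lemma 1(c) and (4) give $D_t=O(\varepsilon L\rho)$. Lemma 1(a) along the path then gives
$$|\Delta_t|=O\big(L\rho/B+L\sqrt{\rho/B}\big)\le L\rho/10.$$
If $\Delta_1\ge L\rho/5$, then Lemma 1(b) and (3) imply
$$L\rho/40\le M|\Delta_1-\Delta_t|\le12L\mu\rho+\sqrt{24\,tL\mu\rho}.$$
Because $\mu\le\gamma$ is small, this forces $t=\Omega(L\rho/\mu)$. Together with (5), it proves (ii).

For (iii), stop Stage 1 after $s$ iterations. If $\Delta_1\ge L\rho/5$, the preceding paragraph applies. Otherwise, consider the symmetrized input. There Stage 2 simply continues Stage 1, with initial gap at most $4L\mu\rho$. By (5), the difference $f_{I_0}-f_{I_{L+1}}$ has grown by at least $L\rho/20$ at the row step after the error reaches $\varepsilon$. Lemma 1(b) again requires $\Omega(L\rho/\mu)$ iterations. ∎

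## C Proof of Theorem 3

Constants here depend only on $\rho$, and we may assume $\rho\ge1$. We may also assume that $\sigma$ is small, since Theorem 1 covers the other case.

Let $P$ and $Q$ be conditional expectation under $T^{\rm sym}$ given the row and given the column, respectively. Call a function of one index *balanced* if it sums to zero on every orbit.

On each pair of occupied orbits, $T^{\rm sym}$ is circulant, and every entry is at least $e^{-\rho}$ times the mean. Subtracting this uniform part shows that $P$ maps balanced column functions to balanced row functions and shrinks the supremum norm by a factor $\theta=1-e^{-\rho}$. The analogous statement holds for $Q$. Hence the system
$$\xi+P\eta=a\oslash\bar a-\mathbf 1,\qquad\eta+Q\xi=b\oslash\bar b-\mathbf 1$$
has a balanced solution with supremum norm $O(\sigma)$. The matrix $X_{ij}=T^{\rm sym}_{ij}(1+\xi_i+\eta_j)$ is then a plan for $(a,b)$.

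Let $T^{(k)}$ be the result of $k$ alternating row and column steps from $T^{\rm sym}$, so that $T^{(2t)}=T^t$. Put $Z_k=\log(T^{(k)}/X)$. Then $Z_0=-(\xi\oplus\eta)+O(\sigma^2)$. By (F3), each step changes $Z_k$ by $O(\sigma)$, so $\|Z_k\|_\infty=O((k+1)\sigma)$.

A row step subtracts $\log\mathbb E_X[e^{Z_k}\mid i]$ from $Z_k$. While $(k+1)\sigma$ is small, Taylor expansion and $X=(1+O(\sigma))T^{\rm sym}$ give
$$Z_{k+1}=(\mathrm{Id}-P)Z_k+O\big((k+1)\sigma\,P|Z_k|\big).$$
A column step satisfies the same relation with $Q$.

The operators $\mathrm{Id}-P$ and $\mathrm{Id}-Q$ are orthogonal projections in $L^2(T^{\rm sym})$. Applied alternately to $\xi\oplus\eta$, they produce $\eta-P\eta$, then $QP\eta-P\eta$, and so on. The $k$-th of these has norm $O(\sigma\theta^k)$. Therefore
$$\|Z_k\|_2=O\big(\sigma\theta^k+\sigma^2+\sigma Y_k\big),\qquad Y_k=\sum_{s<k}(s+1)\|Z_s\|_2.\tag{6}$$

Choose an even $k_0=O(\log(1/\sigma))$ with $\theta^{k_0}\le\sigma$. Multiplying (6) by $k+1$ and summing over $k<k_0$ gives
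$$Y_{k_0}=O\big(\sigma+k_0^2\sigma^2+k_0^2\sigma Y_{k_0}\big).$$
For small $\sigma$, this implies $Y_{k_0}=O(\sigma)$, and hence $\|Z_{k_0}\|_2=O(\sigma^2)$. By (F1),
$$D_{k_0/2}\le\mathrm{KL}(X\|T^{(k_0)})=\sum X\,\psi(Z_{k_0})=O(\sigma^4).$$
At most $O(\sigma^4/\varepsilon^2)$ later iterations can have error above $\varepsilon$. ∎

## D Proof of Theorem 4

All implied constants are absolute, and $A$ is chosen last. Let $\tau$ be a sufficiently small constant multiple of $\sigma$.

**Construction.** Pixel $i$ has height $x_i\in\{0,\dots,h-1\}$ and lies on side $s_i\in\{\pm1\}$ of the mirror axis. Call a pixel *central* if it is adjacent to the axis. Let $\mathcal O$ be the set of odd heights, and let $L=|\mathcal O|$. Let $\bar a$ be uniform on the $2L$ central pixels of odd height. Each of these is at distance 1 from its mirror image, so $\rho=2$ is valid by the triangle inequality.

Define
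$$k(z)=e^{-2|z|}-e^{-2\sqrt{z^2+1}},\qquad\varphi(x)=-\sin(\pi x/2),\qquad\eta_0(y)=\cos(\pi y/2).$$
For odd $x$, we have $\varphi(x)=\pm1$ and $\varphi(x)\eta_0(x+z)=\sin(\pi z/2)$. Since $k$ is even, $\sum_{y\in\mathbb Z}k(y-x)\eta_0(y)=0$. Restricting $y$ to the image leaves residuals whose absolute sum over $x\in\mathcal O$ is $O(1)$, because $0<k(z)\le e^{-2|z|}$.

The symmetric matrix $(k(x-x'))_{x,x'\in\mathcal O}$ has diagonal entries above $0.86$ and off-diagonal row sums below $0.04$. Its inverse is therefore bounded on $\ell_1$. Correcting $\eta_0$ on $\mathcal O$ gives a function $\eta$ with
$$\|\eta-\eta_0\|_1=O(1),\qquad\sum_{y=0}^{h-1}k(y-x)\eta(y)=0\quad(x\in\mathcal O).\tag{7}$$

Put $q_j^*=1+\tau s_j\eta(x_j)$ on central pixels and $q_j^*=1$ elsewhere. Set
$$a_i=\bar a_i\big(1+\tau s_i\varphi(x_i)\big),\qquad T^*_{ij}=T^\circ_{ij}\big(1+\tau s_i\varphi(x_i)\big)q^*_j,\qquad b=c(T^*).$$
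By (7), $Kq^*=K\mathbf 1$ on the support of $a$. Thus $T^*$ has row sums $a$ and row factor $a\oslash K\mathbf 1$. This proves (i), and shows that $w^1=f$ in Stage 2. Since $T^*=(1+O(\tau))T^\circ$ and $T^\circ$ is mirror-invariant, the images are $\sigma$-noisy.

**The asymmetry carries a current.** Let $\bar T$ be the average of $T^*$ and its mirror image. It is a plan for $(\bar a,\bar b)$, and $\bar T=(1+O(\tau^2))T^\circ$ entrywise.

Let $Z(x)$ be the value of $K\mathbf 1$ at a central pixel of height $x$. Let $Z_\infty$ be its value in an infinite strip of width $W$. Then $1\le Z(x)\le Z_\infty=O(1)$ and $\sum_x|Z(x)-Z_\infty|=O(1)$. The entries of $\bar T-T^\circ$ from height $x\in\mathcal O$ to height $y$ sum to
$$F(x,y)=\frac{\tau^2\varphi(x)\eta(y)k(y-x)}{L\,Z(x)}.$$
Compare this with
$$F_0(x,y)=\frac{\tau^2k(y-x)\sin(\pi(y-x)/2)}{L\,Z_\infty}.$$
By (7), $\sum_{x,y}(1+|y-x|)\,|F-F_0|=O(\tau^2/h)$.

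For each $y$, the sum of $F_0(x,y)$ over all odd integers $x$ is zero, so only boundary terms remain in the image. The vector $\bar b-c(T^\circ)$ is symmetric and supported on central pixels. It follows that
$$\|\bar b-c(T^\circ)\|_1=O(\tau^2/h).\tag{8}$$

Let $v(T)=\sum T_{ij}(x_j-x_i)$ be the mean vertical displacement. We have
$$\sum_{z\in\mathbb Z}z\,k(z)\sin(\pi z/2)\ge2k(1)-2\sum_{z\ge3}ze^{-2z}>2(0.076-0.01).$$
Hence, for large $h$,
$$v(\bar T)-v(T^\circ)=\Omega(\tau^2).\tag{9}$$

**The gap is small.** Write $\bar T_{ij}=T^\circ_{ij}e^{\omega_{ij}}$, where $\omega_{ij}=O(\tau^2)$. By (F1),
$$\sum\bar T_{ij}\,\psi(f_i+g_j-\omega_{ij})=\mathrm{KL}(\bar T\|\hat T)\le\mathrm{KL}(\bar T\|T^\circ)=O(\tau^4).$$
For $|\omega|\le1$, inequality (1) gives
$$\psi(x+\omega)=e^\omega\psi(x)+(e^\omega-1)x+\psi(\omega)=O(\psi(x)+\omega^2).$$
The matrix $T^1$ results from a column step applied to $T^*e^{f\oplus g}$. Since $f$ and $g$ are symmetric,
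$$D_1\le\sum T^*_{ij}\,\psi(f_i+g_j)=\sum\bar T_{ij}\,\psi(f_i+g_j)=O(\tau^4).\tag{10}$$

**Stage 1 tilts the dual variables.** The functional $v$ depends only on the marginals, so $|v(\hat T)-v(\bar T)|\le h\varepsilon\le\sigma^2/A$. By (9), $v(\hat T)-v(T^\circ)=\Omega(\tau^2)$.

The expectation of $e^{1.5|x_j-x_i|}$ under $T^\circ$ is $O(1)$. The Gibbs variational inequality therefore gives, for $0\le\theta\le1$,
$$\mathrm{KL}(\hat T\|T^\circ)\ge\theta\big(v(\hat T)-v(T^\circ)\big)-O(\theta^2).$$
Taking $\theta$ to be a small multiple of $\tau^2$ shows that this divergence is $\Omega(\tau^4)$. On the other hand, (F2), (8), and the accuracy of Stage 1 bound it by
$$\langle c(\hat T)-c(T^\circ),g\rangle=O(\tau^2/h)\operatorname{osc}(g).$$
Thus $\operatorname{osc}(g)=\Omega(h\tau^2)$.

The ratio $c(\hat T)_j/c(T^\circ)_j$ equals $e^{g_j}$ times a weighted average of the numbers $e^{f_i}$. By (F3), this ratio is $e^{O(\tau^2)}$. So $\operatorname{osc}(g)\le\operatorname{osc}(f)+O(\tau^2)$, and for large $h$,
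$$\operatorname{osc}(w^1)=\Omega(h\tau^2).\tag{11}$$

**Stage 2 recovers slowly.** Any two rows $i,i'$ in the support of $a$ are joined by an alternating path of at most $|x_i-x_{i'}|+2$ entries of $T^*$, each of size $\Omega(1/h)$. Lemma 1(a) gives
$$|w_i^t-w_{i'}^t|=O\Big(hD_t+\sqrt{h\,(|x_i-x_{i'}|+2)\,D_t}\Big).\tag{12}$$

For $t=1$, (10) and (12) show that $\operatorname{osc}(w^1)=O(h\tau^2)$. Together with (11), they also show that $w^1$ varies by at most $\operatorname{osc}(w^1)/4$ over height differences up to $\gamma h$. Here $\gamma>0$ is a small absolute constant, $\tau$ is small, and $h$ is large. The rows this close to a maximizer of $w^1$ carry mass $\Omega(1)$, and so do the rows this close to a minimizer. Consequently,
$$\min_{\kappa\in\mathbb R}\sum_i a_i|w_i^1-\kappa|=\Omega(h\tau^2).$$

By Lemma 1(b) and (10), $\sum_i a_i|w_i^t-w_i^1|=O(\tau^2\sqrt t)$. For $t\le h^2/A$, we therefore still have $\operatorname{osc}(w^t)=\Omega(h\tau^2)$. Now (12) forces $D_t=\Omega(\tau^4)$, and Lemma 1(c) gives
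$$e_t\ge\frac{2D_t}{\operatorname{osc}(w^1)}=\Omega(\tau^2/h).$$
Taking $A$ large enough proves (ii). ∎

## E Proof of Theorem 5

Consider $T$ at line 3. Write $r,c$ for its marginals, $e$ for the tested error, and $D=\mathrm{KL}(T^*\|T)$.

Line 2 minimizes $D$ over symmetric rescalings, because the prescribed orbit sums are the optimality conditions of this problem, which is convex in the logarithms of the factors. So $D$ never increases. Initially $D\le\rho\delta$ by Lemma 2.

Write $T=T^*e^{w\oplus z}$. By (F4), $w$ and $z$ oscillate by at most $2\rho$ on each orbit. Both $r-a$ and $c-b$ sum to zero on each orbit. Hence (F2) gives
$$D\le\Phi:=\langle r-a,w\rangle+\langle c-b,z\rangle\le\rho e.\tag{13}$$

**Progress in one round.** Let $H(u,v)=\|\sqrt u-\sqrt v\|_2$ be the Hellinger distance. For probability vectors, $\mathrm{KL}(u\|v)\ge H(u,v)^2$ and $\|u-v\|_1\le2H(u,v)$. Put $H_0=H(a,r)+H(b,c)$.

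The next row step moves $T$ by Hellinger distance $H(a,r)$. Its new column sums $c'$ therefore satisfy $H(c,c')\le H(a,r)$, and so $H_0\le2H(a,r)+H(b,c')$. By (F1), the round lowers $D$ by at least
$$H(a,r)^2+H(b,c')^2\ge H_0^2/5\ge e^2/20.\tag{14}$$

**The first bound.** By (13) and (14), at most $40\rho/\eta$ unsuccessful rounds have $D\in(\rho\eta,2\rho\eta]$. At most $20\rho/\varepsilon$ have $D\le\rho\varepsilon$. Summing over $\eta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives $100\rho/\varepsilon$.

**The second bound.** Let
$$\mathcal V=\sum_I\min_\kappa\sum_{i\in I}a_i(w_i-\kappa)^2.$$
By (F4), $r_i/a_i$ varies by a factor of at most $e^{2\rho}$ on an orbit. Its $a$-weighted mean there is 1, so $r\le e^{2\rho}a$. Subtracting a constant from $w$ on each orbit and applying Cauchy–Schwarz gives
$$\langle r-a,w\rangle\le2e^\rho H(a,r)\sqrt{\mathcal V}.\tag{15}$$

Next, $\Phi=\sum T^*_{ij}\,\chi(w_i+z_j)$, where $\chi(x)=x(e^x-1)\ge x^2/(1+|x|)$. Fix an orbit $I$ and a column $j$. Let $\kappa$ be the point of $[\min_Iw,\max_Iw]$ nearest to $-z_j$. For $i\in I$, we have $|w_i-\kappa|\le\min\{|w_i+z_j|,2\rho\}$. This fact and (F4) give
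$$\chi(w_i+z_j)\ge\frac{(w_i-\kappa)^2}{1+2\rho},\qquad T^*_{ij}\ge e^{-2\rho}\frac{a_i}{a(I)}\sum_{i'\in I}T^*_{i'j}.$$
Summing over $i$ and $j$ yields $\Phi\ge e^{-4\rho}\mathcal V$.

Combining this with (15), and arguing in the same way for columns, we get $\Phi\le2e^{3\rho}H_0\sqrt\Phi$. Hence $D\le4e^{6\rho}H_0^2$. By (14), each unsuccessful round multiplies $D$ by at most $1-e^{-6\rho}/20$. Also by (14), the test succeeds once $D\le\varepsilon^2/20$. The second bound follows. ∎
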